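\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\LS}{\mathrm{LS}}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Chi-Squared Cointegration Inference for Non-Gaussian Vector Autoregressions with Arbitrary Non-Explosive Roots}
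\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when mixed normal inference, at the least squares rate, is possible uniformly over the coefficients of a non-explosive vector autoregression. The dimension and lag order are fixed, the initial values are zero, and the drift is bounded. The innovations are i.i.d.\ with a fixed positive density, more than two moments, covariance $\Sigma$ and finite Fisher information $J$. We show that such inference is possible if and only if $K=J-\Sigma^{-1}$ is nonsingular, that is, if and only if the innovations have no independent Gaussian component. In that case a one-step estimator that does not know the density gives $\chi^2$ tests of all linear hypotheses. It also gives a $\chi^2$ cointegration rank test whose asymptotic size is correct over the whole non-explosive null, including weak cointegration and near-$I(2)$, $I(d)$ and seasonal configurations. The rank test is consistent against every sequence in the model that can be separated from the null when the density is known. An almost sure bound shows that, in the directions which turn one stochastic trend into an autonomous stationary process, the information available for mixed normal inference is governed by $K$ rather than $J$. One estimator attains this bound and is also fully efficient at every stationary parameter.
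\end{abstract}

\section{Introduction}

The limit theory of a vector autoregression (VAR) depends on the number, position and multiplicity of its roots on the unit circle (Chan and Wei, 1988; Sims, Stock and Watson, 1990). This dependence is the main obstacle to reliable cointegration analysis. The critical values of Johansen (1991) presume that the process is $I(1)$ and that the maintained cointegrating relations are strong. Other null distributions arise at $I(2)$ parameters, near them, and under weak cointegration (Johansen, 1995, 2002; Nielsen, 2004). The usual $\chi^2$ tests on cointegrating vectors fail when a root is merely close to one (Elliott, 1998).

The known remedies give up either rate or generality. Lag augmentation (Toda and Yamamoto, 1995) and IVX instruments (Kostakis, Magdalinos and Stamatogiannis, 2015) restore $\chi^2$ limits, but converge more slowly than least squares at a unit root. The uniform theory of Mikusheva (2007) concerns a scalar process with one persistent root. Its multivariate counterpart in Holberg and Ditlevsen (2025) restricts the position and Jordan structure of the roots near the unit circle.

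We ask whether one estimator can be mixed normal at the least squares rate for every non-explosive VAR. Our starting point is Zhou (2023), who derives the semiparametric power envelope for the hypothesis of no cointegration in a VAR(1), building on Jansson (2008) and Zhou, van den Akker and Werker (2019). His invariant likelihood factors into two parts. One is the Gaussian Ornstein--Uhlenbeck likelihood. The other is that of a conditionally Gaussian regression with information $K=J-\Sigma^{-1}$. Zhou uses the second part to raise power at one null point. We show that it persists over the entire non-explosive parameter space, and that it decides whether standard inference is possible there.

We make three contributions. The first is an information bound (Theorem~\ref{thm:bound}). At any driftless parameter with a unit root, consider a direction that turns one stochastic trend into an autonomous AR(1) process. In that direction, the precision of any uniformly mixed normal estimator is, almost surely in the limit, at most the precision supplied by $K$. This holds even if the density is known. Hence no such estimator exists when $K$ is singular, and in particular none exists in the Gaussian VAR.

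The second contribution is the converse (Theorem~\ref{thm:est}). When $K$ is nonsingular, it suffices to take the usual adaptive Newton step from least squares with $J^{-1}$ replaced by $K^{-1}$. The resulting estimator is uniformly mixed normal and attains the bound. A refinement is, in addition, fully efficient at every stationary parameter. Apart from the spectral radius, nothing is assumed about the coefficient matrices: they may be unbounded, and their roots may coalesce at any speed.

The third contribution concerns the cointegration rank (Theorems~\ref{thm:size} and~\ref{thm:power}). For nonsingular $K$, any lag order and any null rank $r<p$, we obtain a trace test with $\chi^2_{(p-r)^2}$ critical values and correct asymptotic size, without an $I(1)$ condition. We also characterize the sequences of alternatives that can be separated from the null, and show that this test detects all of them.

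Several ingredients have predecessors. For the scalar unit root hypothesis, Herce (1996) and Hasan and Koenker (1997) obtain normal limits by removing the Dickey--Fuller component from a robust statistic; see also Rothenberg and Stock (1997). Our Newton step is a multivariate, adaptive form of that idea. Thompson (2004) points out the power that this removal costs, and Theorem~\ref{thm:bound} shows that a mixed normal estimator cannot avoid the corresponding loss of information. We use the block small-ball argument of Simchowitz et al.\ (2018), the invariance principle of Rotar' (1979), and the Gaussian reduced rank theory of Anderson (1951) and Schott (1984). To our knowledge the bound, the existence criterion and the uniform results at this level of generality are new.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:bound} develops the uniform limit theory and the bound. Section~\ref{sec:inf} constructs the estimators and tests, and Section~\ref{sec:disc} discusses their scope. Proofs are in the Appendix.

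\section{Model}\label{sec:model}

Fix $p,k\ge1$. We observe $y_{1-k},\dots,y_T\in\mathbb R^p$, where
\begin{align}
y_t&=\mu d_t+x_t,\\
\Delta x_t&=\Pi x_{t-1}+\sum_{j=1}^{k-1}\Gamma_j\Delta x_{t-j}+\delta d_t+\e_t,\qquad t=1,\dots,T,\label{eq:ecm}
\end{align}
and $x_t=0$ for $t\le0$. Here $d_t=d(t/T)$, with $d(u)=1$ in the case without a time trend and $d(u)=(1,u)'$ in the case with one. Zhou's model has $k=1$ and $\delta=0$. We write $\|\cdot\|$ for the Frobenius norm, and inequalities between symmetric matrices refer to the semidefinite order. The following assumption is maintained throughout.

\begin{assumption}\label{ass}
The $\e_t$ are i.i.d.\ with a density $f$ that does not depend on $T$.
\begin{enumerate}
\item[(a)] $\E\e_1=0$, $\Sigma=\E\e_1\e_1'$ is positive definite, and $\E|\e_1|^{2+\eta}<\infty$ for some $\eta>0$.
\item[(b)] $f$ is positive and $\sqrt f$ has a square integrable weak gradient.
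\end{enumerate}
\end{assumption}

Part (b) says that the score $\ell=-\nabla f/f$ has finite covariance $J$. Integration by parts gives $\E\ell(\e_1)=0$ and $\E\e_1\ell(\e_1)'=I_p$. Therefore
\begin{equation}\label{eq:psi}
\psi(e):=\ell(e)-\Sigma^{-1}e\quad\text{satisfies}\quad \E\psi(\e_1)\e_1'=0,\qquad \E\psi(\e_1)\psi(\e_1)'=K:=J-\Sigma^{-1}.
\end{equation}

\begin{remark}
Let $g'\Sigma g=1$ and $a=\Sigma g$. Then $Ka=0$ if and only if $a'\ell(e)=g'e$ almost everywhere. In the coordinates $e=sa+e_\perp$ with $g'e_\perp=0$, this says that $f$ is $e^{-s^2/2}$ times a function of $e_\perp$. So $K$ is singular exactly when some $g'\e_1$ is Gaussian and independent of $\e_1-ag'\e_1$. For the bivariate $t_3$ law in Zhou's simulations, $K=\frac87\Sigma^{-1}$.
\end{remark}

Put $n=kp$ and $z_t=(x_{t-1}',\dots,x_{t-k}')'$. In levels, (\ref{eq:ecm}) reads
\[
x_t=Az_t+\delta d_t+\e_t,\qquad z_{t+1}=Fz_t+B(\delta d_t+\e_t),
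\]
where $A=(A_1,\dots,A_k)$, $\Pi=\sum_jA_j-I_p$, $F$ is the companion matrix of $A$, and $B=(I_p,0,\dots,0)'$. For a constant $R>0$, the parameter space is
\[
\Theta_T(R)=\{\theta=(A,\delta,\mu):\ \text{the spectral radius of $F$ is at most }1+R/T,\ \|\delta\|\le R\}.
\]
We call these parameters non-explosive, although locally explosive roots are included. None of our procedures uses $R$. The hypothesis of main interest is
\[
H_r:\ \rank\Pi\le r,\qquad 0\le r<p .
\]
Unless stated otherwise, limits are taken along an arbitrary sequence $\theta_T\in\Theta_T(R)$, with $R$ arbitrary and fixed. The statements are therefore uniform over $\Theta_T(R)$.

\section{The Information Bound}\label{sec:bound}

\subsection{Preliminaries}

A tilde over a time series denotes its residual from a regression on $d_t$ over $t=1,\dots,T$. Let
\[
M=\sum_{t=1}^T\tilde z_t\tilde z_t' .
\]
The $\tilde z_t$ can be computed from the lags of $y_t$. Let $\hat A_\LS$ and $\hat\e_t$ be the slope and the residuals from regressing $y_t$ on its $k$ lags and $d_t$. None of these quantities depends on $\mu$.

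The classical normalizations of $M$ use the Jordan form of $F$, which is discontinuous in $A$. We use impulse responses instead. With $m_t=\E z_t$, define
\begin{equation}\label{eq:D}
\Psi_i=F^iB,\qquad G_j=\sum_{i=0}^{j-1}\Psi_i\Psi_i',\qquad D=D_T(\theta)=TG_T+\sum_{t=1}^T\tilde m_t\tilde m_t' .
\end{equation}
The matrix $(\Psi_0,\dots,\Psi_{k-1})$ is block triangular with identity diagonal blocks. Hence $G_j$ is positive definite for $j\ge k$.

\begin{proposition}\label{prop:gram}
Let $N_T=D^{-1/2}MD^{-1/2}$. Then $N_T$, $N_T^{-1}$ and $(\hat A_\LS-A)D^{1/2}$ are $O_P(1)$. Only Assumption~\ref{ass}(a) is needed.
\end{proposition}

The main point is the bound on $N_T^{-1}$. It rests on the doubling inequality $G_{2j}\le CG_j$, whose constant depends only on $n$ and $R$.

\subsection{The limiting regression}

For $\Pi=C/T$ and no time trend, the invariant log-likelihood ratio of Zhou (2023, Section 3.4) can be rearranged as
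\begin{align*}
&\int_0^1(CW)'\Sigma^{-1}\dd W-\frac12\int_0^1(CW)'\Sigma^{-1}CW\,\dd u\\
&\qquad+\int_0^1(C\tilde W)'\dd W_\psi-\frac12\int_0^1(C\tilde W)'KC\tilde W\,\dd u .
\end{align*}
Here $W$ and $W_\psi$ are the limits of the partial sums of $\e_t$ and $\psi(\e_t)$, and $\tilde W$ is $W$ demeaned. By (\ref{eq:psi}) the two Brownian motions are independent, so the second line describes a regression with strictly exogenous regressors. Along a general sequence in $\Theta_T(R)$ the regressors need not converge to any process. The exogeneity nevertheless survives.

\begin{proposition}\label{prop:limit}
Let $S_T=\sum_t\psi(\e_t)\tilde z_t'D^{-1/2}$. The pair $(S_T,N_T)$ is tight, and every subsequential weak limit $(S,N)$ satisfies $\vc S\mid N\sim\Nor(0,N\otimes K)$.
\end{proposition}

The proof replaces $(\e_t,\psi(\e_t))$ by Gaussian vectors with the same covariance, for which the statement is exact.

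\subsection{The bound for mixed normal estimators}

\begin{definition}\label{def}
An estimator $\check A$ with a precision matrix $\check\cI$ is \emph{uniformly mixed normal} if the following holds for every $R$ and every sequence $\theta_T\in\Theta_T(R)$. With
\[
E_T=(\check A-A)D^{1/2},\qquad \cJ_T=(D^{-1/2}\otimes I_p)\,\check\cI\,(D^{-1/2}\otimes I_p),
\]
the triple $(E_T,\cJ_T,\cJ_T^{-1})$ is tight, and every subsequential weak limit $(E,\cJ)$ satisfies $\vc E\mid\cJ\sim\Nor(0,\cJ^{-1})$.
\end{definition}

By Proposition~\ref{prop:gram}, the definition asks for the least squares rate. The matrix $\check\cI$ may be any statistic, and both $\check A$ and $\check\cI$ may depend on $f$. The definition asks for more than a normal $t$-ratio, such as that of So and Shin (1999): the standardized error must be asymptotically independent of the precision. This independence is what yields $\chi^2$ tests for all linear hypotheses at once.

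Suppose that $\rank\Pi<p$ and $\delta=0$. Choose $g$ with $g'\Pi=0$ and $g'\Sigma g=1$, and set
\begin{equation}\label{eq:av}
a=\Sigma g,\qquad v'=\big(g',\ g'(A_2+\dots+A_k),\ \dots,\ g'A_k\big).
\end{equation}
Then $v'F=v'$ and $v'B=g'$, so $v'z_t=\sum_{s<t}g'\e_s$ is a stochastic trend. Replacing $A$ by $A-\lambda av'$ turns this trend into an AR(1) process with root $1-\lambda$. The other roots are unchanged, because the action of $F$ on its invariant subspace $v^\perp$ is unchanged.

\begin{theorem}\label{thm:bound}
Let $(\check A,\check\cI)$ be uniformly mixed normal. Along any sequence $\theta_T\in\Theta_T(R)$ with $\rank\Pi<p$ and $\delta=0$, and for any nonrandom choice of $g=g_T$ in (\ref{eq:av}),
\begin{equation}\label{eq:bound}
\frac{\vc(av')'\,\check\cI\,\vc(av')}{T^2}\ \le\ (a'Ka)\,\frac{v'Mv}{T^2}+o_P(1).
\end{equation}
In particular, if $K$ is singular then no uniformly mixed normal estimator exists.
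\end{theorem}

The observed Fisher information in this direction is $(a'Ja)\,v'Mv$. The theorem says that its Gaussian part is entirely unavailable. The proof is a large deviations comparison in the limit experiment, as the local parameter moves far into the stationary region.

\section{Semiparametric Inference}\label{sec:inf}

\subsection{Uniformly mixed normal estimators}

We estimate the score by a penalized series method in the spirit of Cox (1985). Let $\varphi_1,\varphi_2,\dots$ enumerate the functions $\cos(\omega'e)/(1+|\omega|^2)$ and $\sin(\omega'e)/(1+|\omega|^2)$, $\omega\in\mathbb Q^p$. Put $L=\lceil\log T\rceil$ and $\varphi=(\varphi_1,\dots,\varphi_L)'$, with $L\times p$ Jacobian $\nabla\varphi$. Define
\[
\hat\Xi=\Big(\frac1T\sum_t\varphi(\hat\e_t)\varphi(\hat\e_t)'+\frac{I_L}{L}\Big)^{-1}\frac1T\sum_t\nabla\varphi(\hat\e_t),\qquad \hat\ell=\hat\Xi'\varphi,
\]
\[
\hat\Sigma=\frac1T\sum_t\hat\e_t\hat\e_t',\qquad \hat K=\frac1T\sum_t\hat\ell(\hat\e_t)\hat\ell(\hat\e_t)'-\hat\Sigma^{-1}.
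\]
Our basic estimator and its precision are
\begin{equation}\label{eq:A0}
\hat A_0=\hat A_\LS+\hat K^{-1}\sum_t\hat\ell(\hat\e_t)\tilde z_t'M^{-1},\qquad \hat\cI_0=M\otimes\hat K .
\end{equation}

This estimator discards the Gaussian information even in stationary directions, where it could be used. To recover it, we add a short-memory instrument, in the spirit of IVX. Let $\hat\Psi_i$ be the impulse responses of $\hat A_\LS$, and put $\hat\e_t=0$ for $t\le0$. For $h\in\{0,L\}$ define
\[
\hat e_t=\sum_{0\le i<h}\hat\Psi_i\hat\e_{t-1-i},\qquad
\hat\cI_h=M\otimes\hat K+\Big(T\sum_{0\le i<h}\hat\Psi_i\hat\Sigma\hat\Psi_i'\Big)\otimes\hat\Sigma^{-1},
\]
\begin{equation}\label{eq:Ah}
\vc\hat A_h=\vc\hat A_\LS+\hat\cI_h^{-1}\vc\sum_t\big\{\hat\ell(\hat\e_t)\tilde z_t'+\hat\Sigma^{-1}\hat\e_t\hat e_t'\big\}.
\end{equation}
For $h=0$ this is (\ref{eq:A0}). If $M$ or $\hat\Sigma$ is singular, or if $\lambda_{\min}(\hat K)<1/L$, we set the estimators and all test statistics below to zero.

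\begin{theorem}\label{thm:est}
Suppose that $K$ is nonsingular.
\begin{enumerate}
\item[(a)] For $h=0$ and for $h=L$, the pair $(\hat A_h,\hat\cI_h)$ is uniformly mixed normal and satisfies (\ref{eq:bound}) with equality.
\item[(b)] If $A$ is fixed with spectral radius below one, then $\sqrt T\vc(\hat A_L-A)\Rightarrow\Nor(0,(\Omega\otimes J)^{-1})$, where $\Omega=\sum_{i\ge0}\Psi_i\Sigma\Psi_i'$.
\end{enumerate}
If instead $K$ is singular, then $\Pp(\lambda_{\min}(\hat K)<1/L)\to1$.
\end{theorem}

The covariance in (b) is the efficiency bound for known $f$ and unknown $\delta$. Theorems~\ref{thm:bound} and~\ref{thm:est} together answer the question of the Introduction.

\begin{corollary}
Under Assumption~\ref{ass}, a uniformly mixed normal estimator exists if and only if $J-\Sigma^{-1}$ is nonsingular. A single estimator has this property for all such $f$.
\end{corollary}

\subsection{Chi-squared tests}

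For a set $\cA$ of coefficient matrices, let
\[
\Lambda_h(\cA)=\inf_{\bar A\in\cA}\vc(\hat A_h-\bar A)'\,\hat\cI_h\,\vc(\hat A_h-\bar A).
\]
Let $\cA_r$ be the set of all $A$ with $\rank\Pi\le r$. Our trace statistic is $\Lambda^{(r)}=\Lambda_0(\cA_r)$. To compute it, let $\hat\Pi$ be implied by $\hat A_0$, and let $M_\Pi$ be the residual sum of squares matrix of $y_{t-1}$ given $d_t$ and the lagged differences. Then
\[
\Lambda^{(r)}=\text{sum of the $p-r$ smallest eigenvalues of }\hat K^{1/2}\hat\Pi M_\Pi\hat\Pi'\hat K^{1/2}.
\]

\begin{theorem}\label{thm:size}
Suppose that $K$ is nonsingular, and fix $R>0$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] For $h\in\{0,L\}$, $\Lambda_h(\cA)\Rightarrow\chi^2_\nu$, uniformly over $\theta\in\Theta_T(R)$ and over affine sets $\cA$ of codimension $\nu\ge1$ that contain $A$.
\item[(b)] If $q$ is the $1-\alpha$ quantile of $\chi^2_{(p-r)^2}$, then
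\[
\lim_{T\to\infty}\ \sup_{\theta\in\Theta_T(R):\ \rank\Pi\le r}\Pp_\theta\big(\Lambda^{(r)}>q\big)=\alpha .
\]
Moreover, $\Lambda^{(r)}\Rightarrow\chi^2_{(p-r)^2}$ at every fixed $A$ with spectral radius one and $\rank\Pi=r$, whatever its order of integration.
\end{enumerate}
\end{theorem}

When $K$ is singular these tests remain valid but have no power, since they reject with probability tending to zero.

To describe power, define the distance of $\theta$ from the null by
\[
\Delta_T(\theta)=\inf_{\bar A\in\cA_r}\|(A-\bar A)D_T(\theta)^{1/2}\| .
\]

\begin{theorem}\label{thm:power}
Suppose that $K$ is nonsingular. For any sequence $\theta_T\in\Theta_T(R)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Delta_T(\theta_T)\to\infty$.
\item[(ii)] $\Lambda^{(r)}\to\infty$ in probability under $\theta_T$.
\item[(iii)] There are tests, possibly depending on $f$ and $\theta_T$, whose power at $\theta_T$ tends to one and whose size over $H_r\cap\Theta_T(R')$ tends to zero for every $R'$.
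\end{enumerate}
\end{theorem}

Thus the $\chi^2$ critical values cost nothing in the rate of detection, anywhere in the model. For example, under Zhou's local alternatives $\Pi=C/T$, Theorem~\ref{thm:est} shows that $\Lambda^{(0)}$ has a noncentral $\chi^2_{p^2}$ limit. The noncentrality is $\tr(C'KC\int_0^1\tilde W_C\tilde W_C'\,\dd u)$, where $\tilde W_C$ is the demeaned or detrended Ornstein--Uhlenbeck limit of $T^{-1/2}x_t$.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:size}(a) covers Granger non-causality in a levels VAR, with no pretest and no added lags. For $k=1$ it covers $\beta'A\beta_\perp=0$, a hypothesis on cointegrating vectors that remains meaningful when the other roots are only near one. This is the situation studied by Elliott (1998). Taking $\cA$ to be a point gives a uniformly valid confidence ellipsoid. Its projections are conservative confidence bands for the impulse responses at all horizons simultaneously. By Theorem~\ref{thm:size}(b), the smallest $r$ that is not rejected (or $p$, if all are rejected) is a uniformly valid lower confidence bound for the rank.

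Proposition~\ref{prop:gram} also gives something in the Gaussian case. The Wald form of Johansen's trace statistic is uniformly tight over $H_r\cap\Theta_T(R)$, so some finite critical value makes it valid. The proposition does not identify that value.

The results have limits. They are uniform in the coefficients but pointwise in $f$, and we offer no finite-sample evidence. When $p>1$, efficiency at unit roots is established only in the directions (\ref{eq:av}). Theorem~\ref{thm:power} concerns rates, and we do not claim that our test attains Zhou's envelope. Its power is low when $K$ is small. For $k=1$, $r=0$ and $\delta=0$ the null has no unknown roots, and a nonstandard test can use the Gaussian information as well.

\appendix
\section{Proofs}

Constants $c,C>0$ do not depend on $T$ or on $\theta\in\Theta_T(R)$. Let $\mathcal F_t=\sigma(\e_1,\dots,\e_t)$, and put
\[
\Phi_i=D^{-1/2}\Psi_i,\qquad z^\circ_t=z_t-m_t=\sum_{i=0}^{t-2}\Psi_i\e_{t-1-i},
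\]
\[
Z_t=\begin{pmatrix}D^{-1/2}(z_t^\circ+\tilde m_t)\\ T^{-1/2}d_t\end{pmatrix},\qquad \bN=\sum_tZ_tZ_t' .
\]
The vector $Z_t$ is $\mathcal F_{t-1}$-measurable, and $N_T$ is the Schur complement of the lower diagonal block of $\bN$. By (\ref{eq:D}),
\begin{equation}\label{eq:Phi}
\sum_{i<T}\|\Phi_i\|^2\le n/T,\qquad \sum_t|D^{-1/2}\tilde m_t|^2\le n .
\end{equation}

\subsection{Auxiliary lemmas}

Assumption~\ref{ass}(b) makes the location family of $f$ differentiable in quadratic mean. The first lemma is the standard consequence; see Hallin, van den Akker and Werker (2015, Proposition 1).

\begin{lemma}\label{lem:laq}
If $s_t=s_{Tt}$ is $\mathcal F_{t-1}$-measurable, $\sum_t|s_t|^2=O_P(1)$ and $\max_t|s_t|=o_P(1)$, then
\[
\sum_t\log\frac{f(\e_t+s_t)}{f(\e_t)}=-\sum_ts_t'\ell(\e_t)-\frac12\sum_ts_t'Js_t+o_P(1)=O_P(1).
\]
\end{lemma}

The second is a version of the invariance principle of Rotar' (1979).

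\begin{lemma}\label{lem:inv}
Let $\zeta_t$ be i.i.d.\ centered vectors with a fixed law and finite variance. Let $\zeta_t^*$ be i.i.d.\ centered Gaussian with the same covariance. Consider
\[
Y_T(\zeta)=\sum_sl_s'\zeta_s+\sum_{s\ne t}\zeta_s'W_{st}\zeta_t,\qquad \iota_s=|l_s|^2+\sum_{t\ne s}\big(\|W_{st}\|^2+\|W_{ts}\|^2\big),
\]
with nonrandom coefficients. If $\sum_s\iota_s=O(1)$ and $\max_s\iota_s\to0$, then $\E e^{iY_T(\zeta)}-\E e^{iY_T(\zeta^*)}\to0$.
\end{lemma}

\begin{proof}
Suppose first that $\zeta_t$ is bounded, and replace $\zeta_s$ by $\zeta_s^*$ one index at a time. The part of $Y_T$ that involves index $s$ is the inner product of that vector with an affine form in the others. Its third absolute moment is at most $C\iota_s^{3/2}$. In a second order Taylor expansion the expected terms agree, so the total change is at most $C\sum_s\iota_s^{3/2}\to0$.

In general, approximate $\zeta_t$ in $L^2$ by a bounded centered function of itself. The Gaussian counterparts can be coupled so that they are also close in $L^2$. By orthogonality of the terms of $Y_T$, both versions of $Y_T$ then change in $L^2$ by an amount that is small uniformly in $T$.
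\end{proof}

The third is an elementary inequality of Tur\'an type.

\begin{lemma}\label{lem:double}
For $n\le j\le T$ we have $G_{2j}\le CG_j$, and hence $G_T\le C(T/j)^{\varkappa}G_j$. The constants $C$ and $\varkappa$ depend only on $n$ and $R$.
\end{lemma}

\begin{proof}
Let $l=\lfloor j/n\rfloor$, so that $nl\le j$ and $2j\le4nl$. The eigenvalues of $F^l$ have modulus at most $e^R$, so its characteristic polynomial has bounded coefficients. By the Cayley--Hamilton theorem, each $F^{ql}$ with $0\le q<4n$ is a combination of $I,F^l,\dots,F^{(n-1)l}$ with bounded scalar coefficients. Thus, for every vector $u$,
\[
|u'\Psi_{ql+i}|^2\le C\sum_{s=0}^{n-1}|u'\Psi_{sl+i}|^2 .
\]
Summing over $q<4n$ and $i<l$ gives the first claim. Iterating it gives the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gram}}

We prove that, for some $\gamma>0$,
\begin{equation}\label{eq:basic}
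\bN=O_P(1),\qquad \bN^{-1}=O_P(1),\qquad \max_t|Z_t|=O_P(T^{-\gamma}).
\end{equation}
The claims about $N_T$ follow, since its eigenvalues lie between the extreme eigenvalues of $\bN$. By (\ref{eq:Phi}), $\E\tr\bN\le C$. This gives the first part of (\ref{eq:basic}) and shows that the martingale $\sum_t\e_tZ_t'$ is $O_P(1)$. Least squares algebra gives
\begin{equation}\label{eq:b}
\hat\e_t=\e_t-bZ_t,\qquad b=(b_1,b_2)=\Big(\sum_t\e_tZ_t'\Big)\bN^{-1},\qquad b_1=(\hat A_\LS-A)D^{1/2}.
\end{equation}
So (\ref{eq:basic}) also implies $b=O_P(1)$, which is the remaining claim.

\medskip\noindent\emph{Step 1: the maximum.}
The Marcinkiewicz--Zygmund inequality and (\ref{eq:Phi}) give $\E|D^{-1/2}z_t^\circ|^{2+\eta}\le CT^{-1-\eta/2}$. Hence $\max_t|D^{-1/2}z_t^\circ|=O_P(T^{-\eta/(4+2\eta)})$.

Next let $\varrho_t=D^{-1/2}m_t=\sum_{i\le t-2}\Phi_i\delta d_{t-1-i}$. Since $\sum_{i<T}\|\Phi_i\|\le\sqrt n$,
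\begin{equation}\label{eq:mean}
|\varrho_t|\le C,\qquad |\varrho_{t+1}-\varrho_t|\le C\|\Phi_{t-1}\|+C/T .
\end{equation}
The regression of $\varrho_t$ on $d_t$ therefore has bounded coefficients, and $\sum_t|\Delta\tilde\varrho_t|^2\le C/T$. Telescoping from an index at which $|\tilde\varrho_t|^2\le n/T$ gives
\[
\max_t|\tilde\varrho_t|^2\le\frac nT+2\Big(\sum_t|\tilde\varrho_t|^2\Big)^{1/2}\Big(\sum_t|\Delta\tilde\varrho_t|^2\Big)^{1/2}\le CT^{-1/2}.
\]
This proves the last part of (\ref{eq:basic}), and also that $\max_t\E|Z_t|^2\to0$.

\medskip\noindent\emph{Step 2: directions with little noise.}
For a unit vector $u=(u_1',u_2')'$, put $\sigma(u)^2=T\sum_{i<T}|u_1'\Phi_i|^2$. Because $\tilde m_t$ is orthogonal to $d_t$, there is $c_0>0$ such that, for large $T$,
\[
\sigma(u)^2+\sum_t(u'\E Z_t)^2=|u_1|^2+\frac1T\sum_t(u_2'd_t)^2\ge c_0 .
\]
For $H\ge1$, let $\mathcal E$ be the event $\sum_tz_t^\circ z_t^{\circ\prime}\le H^2TG_T$. By Markov's inequality, $\Pp(\mathcal E^c)\le C/H^2$. On $\mathcal E$ we have $\|\bN\|\le CH^2$, and the random part of the sequence $(u'Z_t)_t$ has Euclidean norm at most $H\sigma(u)$ for all $u$. Put $\sigma_0=\sqrt{c_0}/(4H)$. By the triangle inequality, on $\mathcal E$,
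\[
u'\bN u\ge c_0/4\qquad\text{whenever }\sigma(u)\le\sigma_0 .
\]

\medskip\noindent\emph{Step 3: the other directions.}
Fix $u$ with $\sigma(u)>\sigma_0$ and an integer $q$. Form $q$ consecutive blocks of length $\lfloor T/q\rfloor$. Let $t$ lie in the second half of the block that starts after time $t_0$. Given $\mathcal F_{t_0}$, the variable $u'Z_t$ is a constant plus $\sum_{i\le t-t_0-2}u_1'\Phi_i\e_{t-1-i}$. By Lemma~\ref{lem:double}, for large $T$ its conditional second moment is at least
\[
s^2:=c\,q^{-\varkappa}\sigma_0^2/T .
\]
By the Marcinkiewicz--Zygmund inequality, its conditional $L^{2+\eta}$ norm is at most $C$ times its conditional $L^2$ norm. The Paley--Zygmund inequality then gives
\[
\Pp\big((u'Z_t)^2\ge s^2/2\mid\mathcal F_{t_0}\big)\ge p_0,
\]
where $p_0>0$ depends only on $f$.

Call a block good if $(u'Z_t)^2\ge s^2/2$ for at least a fraction $p_0/2$ of its second half. Given the past, each block is good with probability at least $p_0/2$. By Azuma's inequality, at least $p_0q/4$ blocks are good except with probability $e^{-cq}$. Hence
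\[
\Pp(u'\bN u<\epsilon_q^2)\le e^{-cq},\qquad \epsilon_q^2=c\,q^{-\varkappa}\sigma_0^2 .
\]
On $\mathcal E$, the map $u\mapsto(u'\bN u)^{1/2}$ is Lipschitz with constant $CH$. Take an $\epsilon_q/(2CH)$-net of the unit vectors with $\sigma(u)>\sigma_0$, consisting of such vectors. For fixed $H$ its size is at most $C_Hq^C$. Together with Step 2, this yields
\[
\limsup_T\Pp\big(\lambda_{\min}(\bN)<\min(\epsilon_q^2,c_0)/4\big)\le C/H^2+C_Hq^Ce^{-cq}.
\]
Choosing first $H$ and then $q$ large shows that $\bN^{-1}=O_P(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:limit}}

We prove a joint statement that is also needed for $h=L$. With $\e_t=0$ for $t\le0$, put
\[
w_t=\sum_{i<h}\Phi_i\e_{t-1-i},\qquad U_T=\sum_t\e_tw_t',\qquad V_T=T\sum_{i<h}\Phi_i\Sigma\Phi_i' .
\]
The matrices $V_T$ are nonrandom and bounded, and $(S_T,U_T,N_T)$ is tight. We claim that every subsequential limit $(S,U,N,V)$ satisfies
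\begin{equation}\label{eq:joint}
\begin{pmatrix}\vc S\\ \vc U\end{pmatrix}\Bigm|N\ \sim\ \Nor\left(0,\begin{pmatrix}N\otimes K&0\\0&V\otimes\Sigma\end{pmatrix}\right).
\end{equation}

\medskip\noindent\emph{Step 1: reduction to Gaussian variables.}
Let $\bS=\sum_t\psi(\e_t)Z_t'$ and $P=(I_n,-\bN_{12}\bN_{22}^{-1})$. Then $D^{-1/2}\tilde z_t=PZ_t$, $S_T=\bS P'$ and $N_T=P\bN P'$.

Take $\zeta_t=(\e_t',\psi(\e_t)')'$. The entries of $\bS$ and $U_T$ have the form in Lemma~\ref{lem:inv}, with $\iota_s\le C(\E|Z_s|^2+1/T)$. Each entry of $\bN$ is a bounded constant plus
\begin{equation}\label{eq:Nform}
\sum_sl_s'\e_s+\sum_{s,t}\e_s'W_{st}\e_t,\qquad |l_s|\le CT^{-1/2},\quad \|W_{st}\|\le C/T,
\end{equation}
by (\ref{eq:Phi}) and the Cauchy--Schwarz inequality. By the weighted law of large numbers, the terms with $s=t$ sum to their mean plus $o_P(1)$. The other terms satisfy the conditions of Lemma~\ref{lem:inv}.

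Apply that lemma to linear combinations of the entries of $(\bS,U_T,\bN)$. It shows that the limits do not change if the $\zeta_t$ are made Gaussian. By (\ref{eq:psi}), the two halves of $\zeta_t$ are then independent. So, given all the $\e_t$, $\vc S_T$ is exactly $\Nor(0,N_T\otimes K)$.

\medskip\noindent\emph{Step 2: the term $U_T$.}
Stack the standardized Gaussian $\e_t$ in a vector $\xi$. A linear combination of the entries of $U_T$ is $\xi'Q\xi$, where $Q$ is symmetric and
\[
\tr Q=0,\qquad\|Q\|\le C,\qquad\|Q\|_{\rm op}\le C\sqrt{h/T},\qquad\sum_{i,j}|Q_{ij}|\le C\sqrt{hT}.
\]
A linear combination of the entries of $\bN$ is $Y=\xi'W\xi+l'\xi+\text{const}$, with $W$ symmetric, $|W_{ij}|\le C/T$ and $|l|\le C$. Thus $\tr(QW)$, $\|QW\|$, $|Ql|$ and $\|Q^2\|$ tend to zero. It follows that $(Q\xi)'\nabla Y$ and $|Q\xi|^2-\|Q\|^2$ tend to zero in $L^2$.

Let $\chi(s)=\E\exp(is\,\xi'Q\xi+iY)$. Gaussian integration by parts gives
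\[
\frac{\dd\chi}{\dd s}=-\E\big[\{2s|Q\xi|^2+(Q\xi)'\nabla Y\}e^{is\xi'Q\xi+iY}\big]=-2s\|Q\|^2\chi(s)+o(1),
\]
uniformly for bounded $s$. Hence $\chi(s)=e^{-s^2\|Q\|^2}\chi(0)+o(1)$. So $U_T$ is asymptotically normal and independent of $\bN$. The covariance of $\vc U_T$ is $V_T\otimes\Sigma+o(1)$, and (\ref{eq:joint}) follows. \qed

\subsection{Proof of Theorem~\ref{thm:bound}}

It suffices to prove (\ref{eq:bound}) along a further subsequence of any given subsequence. Let $c_T=\vc(av'D^{1/2})/T$. Since $v'\Psi_i=g'$ and $m_t=0$, we have $|c_T|=|a||g|$, which is bounded away from zero and infinity. Pass to a subsequence along which $g_T$ converges, $c_T\to c_*\ne0$ and $a'Ka\to\kappa$.

We may also assume that $(E_T,\cJ_T)$ and the normalized partial sums of $g'\e_t$ and $a'\psi(\e_t)$ converge jointly to $(E,\cJ,W,W_\perp)$. Call the limit law $\mathbb P_0$. Under it, $W$ and $W_\perp$ are independent scalar Brownian motions with variances $1$ and $\kappa$.

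The left side of (\ref{eq:bound}) converges to $I=c_*'\cJ c_*>0$. Jointly, $T^{-2}v'Mv$ converges to $\min_w\int_0^1(W-w)^2\dd u$, where $w$ ranges over the span of the components of $d$. By considering a countable dense set of $w$, it is enough to show for each fixed $w$ that
\begin{equation}\label{eq:as}
I\le\kappa Q\quad\mathbb P_0\text{-almost surely},\qquad\text{where }X=W-w,\quad Q=\int_0^1X^2\dd u .
\end{equation}

\medskip\noindent\emph{Step 1: a limit experiment.}
For $\tau>0$, let $\theta_T(\tau)$ have coefficient matrix $A-\tau av'/T$, drift $\delta d(u)=\tau T^{-1/2}aw(u)$, and the same $\mu$. By the discussion after (\ref{eq:av}), it lies in $\Theta_T(R)$ for large $T$. Its log-likelihood ratio with respect to $\theta_T$ is that of Lemma~\ref{lem:laq} with
\[
s_t=\tau T^{-1/2}a\,\{T^{-1/2}v'z_t-w(t/T)\}.
\]
We have $a'\ell(\e_t)=g'\e_t+a'\psi(\e_t)$ and $a'Ja=1+a'Ka$. By weak convergence to stochastic integrals (Hansen, 1992, Theorem 2.1), the log-likelihood ratio converges, jointly with the other variables, to
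\[
\mathcal L_\tau=-\tau\int_0^1X\,\dd(W+W_\perp)-\tfrac12\tau^2(1+\kappa)Q .
\]
Integrating out $W_\perp$ gives
\begin{equation}\label{eq:marg}
\mathbb E_0[e^{\mathcal L_\tau}\mid W]=\exp\Big(-\tau\int_0^1X\,\dd W-\tfrac12\tau^2Q\Big).
\end{equation}
This is the Girsanov density of an Ornstein--Uhlenbeck process, and it has mean one. The two sequences are therefore mutually contiguous. By Le Cam's third lemma, the limit law under $\theta_T(\tau)$ is given by $\dd\mathbb P_\tau=e^{\mathcal L_\tau}\dd\mathbb P_0$.

By contiguity and Proposition~\ref{prop:gram}, $M$ is comparable in probability to both $D_T(\theta_T)$ and $D_T(\theta_T(\tau))$. These two nonrandom matrices are therefore comparable, and Definition~\ref{def} holds under $\theta_T(\tau)$ with either normalization. Thus $\vc E\mid\cJ\sim\Nor(-\tau c_*,\cJ^{-1})$ under $\mathbb P_\tau$. For $Y=c_*'\cJ\vc E/I$ this gives
\begin{equation}\label{eq:Y}
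Y\mid\cJ\sim\Nor(-\tau,1/I)\qquad\text{under }\mathbb P_\tau .
\end{equation}

\medskip\noindent\emph{Step 2: a tail bound.}
By It\^o's formula,
\[
-\int_0^1X\,\dd W=\frac{1+X(0)^2-X(1)^2}2-\int_0^1X\dot w\,\dd u\le C_w(1+\sqrt Q).
\]
Inserting this in (\ref{eq:marg}) shows that, for each fixed $m\ge0$,
\begin{equation}\label{eq:ld}
\mathbb P_\tau(Q\ge m)\le\exp\{-\tfrac12\tau^2m+O(\tau)\},\qquad\tau\to\infty .
\end{equation}

\medskip\noindent\emph{Step 3: comparison of exponents.}
Fix $x>0$ with $\mathbb P_0(I\ge x)>0$. Let $m$ be the essential infimum of $Q$ on $\{I\ge x\}$. Given $\epsilon>0$, choose $H$ so large that
\[
\mathcal B=\Big\{I\ge x,\ Q\le m+\epsilon,\ |Y|\le H,\ \Big|\int_0^1X\,\dd(W+W_\perp)\Big|\le H\Big\}
\]
has positive $\mathbb P_0$-probability. The form of $\mathcal L_\tau$ gives
\[
\mathbb P_\tau(\mathcal B)\ge\mathbb P_0(\mathcal B)\exp\{-\tau H-\tfrac12\tau^2(1+\kappa)(m+\epsilon)\}.
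\]
On the other hand, $\{I\ge x\}\subset\{Q\ge m\}$ up to a $\mathbb P_\tau$-null set. For $\tau>H$, (\ref{eq:Y}) and (\ref{eq:ld}) therefore give
\[
\mathbb P_\tau(\mathcal B)\le\mathbb P_\tau(I\ge x)\,e^{-x(\tau-H)^2/2}\le\exp\{-\tfrac12\tau^2(m+x)+O(\tau)\}.
\]
Letting $\tau\to\infty$ yields $m+x\le(1+\kappa)(m+\epsilon)$, and letting $\epsilon\to0$ yields $x\le\kappa m$. Hence $\kappa Q\ge x$ almost surely on $\{I\ge x\}$. Taking all rational $x$ proves (\ref{eq:as}).

Finally, suppose that $K$ is singular. Take $\Pi=0$, $\Gamma_j=0$, and $g$ with $K\Sigma g=0$. Then $\kappa=0$, and (\ref{eq:as}) contradicts $I>0$. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

Call a term \emph{small} if it is $O_P(T^{-c})$ for some $c>0$. A small term stays small when multiplied by a power of $L$.

\medskip\noindent\emph{Step 1: the score.}
Let $\Xi=(\E\varphi\varphi'+I_L/L)^{-1}\E\nabla\varphi$ and $\ell_T=\Xi'\varphi$, with expectations under $f$. Since $\E\nabla\varphi=\E\varphi\ell'$, the matrix $\Xi$ minimizes $\E|\Xi'\varphi-\ell|^2+\|\Xi\|^2/L$. The $\varphi_i$ span a dense subspace of $L^2(f)$. Hence
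\[
\E|\ell_T-\ell|^2\to0,\qquad \E\nabla\ell_T=\E\ell_T\ell'\to J,\qquad \E\ell_T\ell_T'\le J .
\]
The last inequality holds because a ridge projection is a contraction.

By (\ref{eq:b}), $T^{-1}\sum_t|\hat\e_t-\e_t|^2=O_P(1/T)$. The $\varphi_i$ and their first two derivatives are bounded by one, and the inverses in $\hat\Xi$ and $\Xi$ have operator norm at most $L$. So $\hat\Xi-\Xi$ is small. By Assumption~\ref{ass}(a), $\hat\Sigma-\Sigma$ is small as well. Therefore
\[
\hat K=\E\ell_T\ell_T'-\Sigma^{-1}+\text{small}.
\]
Thus $\hat K\to K$ in probability, and $\lambda_{\min}(\hat K)\le\lambda_{\min}(K)+\text{small}$. This proves the assertion about singular $K$. From now on $K$ is nonsingular, so the default rule after (\ref{eq:Ah}) is used with probability tending to zero.

\medskip\noindent\emph{Step 2: the first sum in (\ref{eq:Ah}).}
A Taylor expansion of $\varphi(\e_t-bZ_t)$ gives
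\[
\sum_t\{\varphi(\hat\e_t)-\E\varphi\}Z_t'=\sum_t\{\varphi(\e_t)-\E\varphi\}Z_t'-(\E\nabla\varphi)\,b\bN+\text{small}.
\]
Indeed, the second order remainder is at most $CL\|b\|^2\sum_t|Z_t|^3$, which is small by (\ref{eq:basic}). The other error is linear in the martingale $\sum_t\{\nabla\varphi(\e_t)-\E\nabla\varphi\}\otimes Z_tZ_t'$. Its predictable variation is at most $CL\sum_t|Z_t|^4$, so it is small by Lenglart's inequality.

The two main terms are $O_P(L)$, and $b\bN=\sum_t\e_tZ_t'$. Multiply the display by $\hat\Xi'$ on the left and by $P'$ on the right, and recall that $\sum_tPZ_t=0$. By Step 1 we may replace $\hat\Xi$ by $\Xi$ on the right side. We may then replace $\ell_T-\E\ell_T$ by $\ell$, since the difference is a martingale with variance tending to zero. As $\ell(e)-Je=\psi(e)-Ke$, we obtain
\begin{equation}\label{eq:first}
\sum_t\hat\ell(\hat\e_t)\tilde z_t'D^{-1/2}=\sum_t\{\ell(\e_t)-J\e_t\}Z_t'P'+o_P(1)=S_T-Kb_1N_T+o_P(1).
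\end{equation}

\medskip\noindent\emph{Step 3: the second sum in (\ref{eq:Ah}).}
Let $\hat\Phi_i=D^{-1/2}\hat\Psi_i$. The companion matrix of $\hat A_\LS$ is $F+B(\hat A_\LS-A)$, so
\[
\hat\Phi_i-\Phi_i=\sum_{j<i}\Phi_{i-1-j}\,b_1\hat\Phi_j .
\]
By (\ref{eq:Phi}), $\max_{i<h}\|\hat\Phi_i-\Phi_i\|=O_P(h/T)$. Consequently
\begin{equation}\label{eq:J}
\cJ_T=N_T\otimes K+V_T\otimes\Sigma^{-1}+o_P(1).
\end{equation}
With $Z_t=0$ for $t\le0$, we also have
\[
D^{-1/2}\hat e_t-w_t=\sum_{i<h}(\hat\Phi_i-\Phi_i)\e_{t-1-i}-\sum_{i<h}\hat\Phi_i\,bZ_{t-1-i}.
\]
The sum over $t$ of the squared norms of this difference is small. Its cross product with $\e_t$ is small too, because $\sum_t\e_t\e_{t-1-i}'$ and $\sum_t\e_tZ_{t-1-i}'$ have $L^2$ norms $O(\sqrt T)$ and $O(1)$, uniformly in $i$.

Further, $\sum_tZ_t\e_{t-1-i}'$ equals the matrix with upper block $\Phi_i\sum_{s\le T-1-i}\e_s\e_s'$ and lower block zero, plus linear and off-diagonal quadratic terms. The latter have bounded $L^2$ norm by (\ref{eq:Phi}). Multiplying by $\Phi_i'$ and summing over $i<h$ shows that $b\sum_tZ_tw_t'=b_1V_T+o_P(1)$. Hence
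\begin{equation}\label{eq:second}
\sum_t\hat\e_t\hat e_t'D^{-1/2}=U_T-b_1V_T+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Insert (\ref{eq:first})--(\ref{eq:second}) into (\ref{eq:Ah}). The least squares error $b_1$ cancels, leaving
\[
\vc\{(\hat A_h-A)D^{1/2}\}=(N_T\otimes K+V_T\otimes\Sigma^{-1})^{-1}\vc(S_T+\Sigma^{-1}U_T)+o_P(1).
\]
Uniform mixed normality follows from (\ref{eq:joint}), (\ref{eq:J}) and Proposition~\ref{prop:gram}.

In the setting of Theorem~\ref{thm:bound}, $v'Dv=T^2|g|^2$ and $v'D^{1/2}V_TD^{1/2}v=Th=o(T^2)$. So (\ref{eq:J}) gives equality in (\ref{eq:bound}).

For fixed stationary $A$, we have $M/T\to\Omega$ in probability, $\sum_{i<L}\Psi_i\Sigma\Psi_i'\to\Omega$, and $D/T$ has a nonsingular limit. Then (\ref{eq:J}) gives $\hat\cI_L/T\to\Omega\otimes(K+\Sigma^{-1})=\Omega\otimes J$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:size}}

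Consider any sequence of parameters and of sets $\cA_T$ that contain the true $A$. Put
\[
\mathcal S_T=\{\vc((\bar A-A)D^{1/2}):\bar A\in\cA_T\}.
\]
This set is nonrandom and contains zero. The statistic $\Lambda_h(\cA_T)^{1/2}$ is the distance from $\vc E_T$ to $\mathcal S_T$ in the norm defined by $\cJ_T$. This distance is Lipschitz in the point and at most the norm of the point. It changes by a factor near one when the norm does. So it is equicontinuous in $(E_T,\cJ_T)$ on compact sets with $\cJ_T$ positive definite, uniformly in $\mathcal S_T$.

Pass to a subsequence and use a Skorokhod representation. The distance then differs by $o_P(1)$ from the distance to $\mathcal S_T$ computed with the limit $(E,\cJ)$. Given $\cJ$, the latter comes from an exactly Gaussian estimator with known precision. For an affine set its square is exactly $\chi^2_\nu$, which proves (a).

For (b), $\cJ=N\otimes K$. Let $M_\Pi^*$ be obtained from $M^*=D^{1/2}ND^{1/2}$ in the same way as $M_\Pi$ is obtained from $M$. After the $\Gamma_j$ are profiled out, the Gaussian statistic is the squared Frobenius distance from
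\[
X=\mathcal M+\mathcal Z,\qquad \mathcal M=K^{1/2}\Pi(M_\Pi^*)^{1/2},
\]
to the matrices of rank at most $r$. Given $N$, the matrix $\mathcal Z$ has independent standard normal entries, and $\rank\mathcal M\le r$.

Choose an orthogonal matrix $(O_1,O_2)$ such that $O_2$ has $p-r$ columns and $\mathcal MO_2=0$. As a measurable function of $XO_1$, choose $O_3$ with $p-r$ orthonormal columns and $O_3'XO_1=0$. The matrix $X-O_3O_3'X$ has rank at most $r$. So the statistic is at most
\[
\|O_3'X\|^2=\|O_3'\mathcal ZO_2\|^2 .
\]
Since $\mathcal ZO_2$ is independent of $XO_1$, this bound is $\chi^2_{(p-r)^2}$. The asymptotic size is therefore at most $\alpha$.

Now fix $A$ with $\rank\Pi=r$. Since $D\ge TG_k$, the $r$ nonzero singular values of $\mathcal M$ diverge. In singular bases of $\mathcal M$, block inversion gives $X^{-1}-\operatorname{diag}(0,\mathcal Z_{22}^{-1})=o_P(1)$, where $\mathcal Z_{22}$ is the lower $(p-r)\times(p-r)$ block. The $p-r$ smallest singular values of $X$ thus approach those of $\mathcal Z_{22}$, and the limit is $\chi^2_{(p-r)^2}$. Such parameters exist, for instance $A_1=\operatorname{diag}(0_r,I_{p-r})$ with the other $A_j$ zero. So the asymptotic size equals $\alpha$. \qed

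\subsection{Proof of Theorem~\ref{thm:power}}

By the triangle inequality and Theorem~\ref{thm:est},
\[
(\Lambda^{(r)})^{1/2}\ge\{\lambda_{\min}(\hat K)\lambda_{\min}(N_T)\}^{1/2}\Delta_T-O_P(1).
\]
So (i) implies (ii). If (ii) holds, use $\Lambda^{(r)}$ with a critical value that diverges slowly enough. By Theorem~\ref{thm:size}(b), this gives (iii).

Suppose that (i) fails. Along a subsequence there are $\bar A\in\cA_r$ and a constant $H$ with $\|(A-\bar A)D^{1/2}\|\le H$. Define $\bar\delta$ by
\[
\bar\delta d_t=\delta d_t+(A-\bar A)(m_t-\tilde m_t),
\]
and put $\bar\theta_T=(\bar A,\bar\delta,\mu)$.

We first show that $\bar\theta_T\in\Theta_T(R')$ for a fixed $R'$. By (\ref{eq:mean}), $\bar\delta$ is bounded. Let $\rho$ be an eigenvalue of the companion matrix $\bar F$ with $T(|\rho|^2-1)\ge4H^2$, and let the complex row vector $u$ be a corresponding left eigenvector. Then $uB\ne0$, because $(B,\bar FB,\dots,\bar F^{k-1}B)$ is nonsingular. From $F=\bar F+B(A-\bar A)$ we get, by induction on $j$,
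\[
u\Psi_j=\rho^j\,uB\Big\{I_p+\sum_{i<j}\rho^{-i-1}(A-\bar A)\Psi_i\Big\}.
\]
Since $TG_T\le D$, we have $\sum_{i<T}\|(A-\bar A)\Psi_i\|^2\le H^2/T$. By the Cauchy--Schwarz inequality, the sum in braces has norm at most $1/2$ for $j\le T$. Hence $|u\Psi_j|/(|\rho|^j|uB|)$ lies between $1/2$ and $3/2$. With $l=\lfloor T/2\rfloor$, it follows that
\[
\sum_{l\le j<2l}|u\Psi_j|^2\ge\frac{|\rho|^{2l}}9\sum_{j<l}|u\Psi_j|^2 .
\]
Lemma~\ref{lem:double}, applied to $F$, forces $|\rho|^{2l}\le C$. So every eigenvalue of $\bar F$ has modulus at most $1+R'/T$ for a fixed $R'$.

The log-likelihood ratio of $\bar\theta_T$ with respect to $\theta_T$ is that of Lemma~\ref{lem:laq} with $s_t=(A-\bar A)(z_t^\circ+\tilde m_t)$. By (\ref{eq:basic}) it is $O_P(1)$ under $\theta_T$. For any test $\phi_T$ and any $\epsilon>0$,
\[
\E_{\theta_T}\phi_T\le\Pp_{\theta_T}\Big(\frac{\dd\Pp_{\bar\theta_T}}{\dd\Pp_{\theta_T}}<\epsilon\Big)+\epsilon^{-1}\E_{\bar\theta_T}\phi_T .
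\]
If the size over $H_r\cap\Theta_T(R')$ tends to zero, then so does the power along the subsequence. Hence (iii) fails. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Annals of Mathematical Statistics} 22, 327--351.

Chan, N. H. and Wei, C. Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Annals of Statistics} 16, 367--401.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Annals of the Institute of Statistical Mathematics} 37, 271--288.

Elliott, G. (1998). On the robustness of cointegration methods when regressors almost have unit roots. \emph{Econometrica} 66, 149--158.

Hallin, M., van den Akker, R. and Werker, B. J. M. (2015). On quadratic expansions of log-likelihoods and a general asymptotic linearity result. In \emph{Mathematical Statistics and Limit Theorems}, Springer.

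Hansen, B. E. (1992). Convergence to stochastic integrals for dependent heterogeneous processes. \emph{Econometric Theory} 8, 489--500.

Hasan, M. N. and Koenker, R. W. (1997). Robust rank tests of the unit root hypothesis. \emph{Econometrica} 65, 133--161.

Herce, M. A. (1996). Asymptotic theory of LAD estimation in a unit root process with finite variance errors. \emph{Econometric Theory} 12, 129--153.

Holberg, C. and Ditlevsen, S. (2025). Uniform inference for cointegrated vector autoregressive processes. \emph{Journal of Econometrics} 247.

Jansson, M. (2008). Semiparametric power envelopes for tests of the unit root hypothesis. \emph{Econometrica} 76, 1103--1142.

Johansen, S. (1991). Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models. \emph{Econometrica} 59, 1551--1580.

Johansen, S. (1995). A statistical analysis of cointegration for I(2) variables. \emph{Econometric Theory} 11, 25--59.

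Johansen, S. (2002). A small sample correction for the test of cointegrating rank in the vector autoregressive model. \emph{Econometrica} 70, 1929--1961.

Kostakis, A., Magdalinos, T. and Stamatogiannis, M. P. (2015). Robust econometric inference for stock return predictability. \emph{Review of Financial Studies} 28, 1506--1553.

Mikusheva, A. (2007). Uniform inference in autoregressive models. \emph{Econometrica} 75, 1411--1452.

Nielsen, B. (2004). On the distribution of likelihood ratio test statistics for cointegration rank. \emph{Econometric Reviews} 23, 1--23.

Rotar', V. I. (1979). Limit theorems for polylinear forms. \emph{Journal of Multivariate Analysis} 9, 511--530.

Rothenberg, T. J. and Stock, J. H. (1997). Inference in a nearly integrated autoregressive model with nonnormal innovations. \emph{Journal of Econometrics} 80, 269--286.

Schott, J. R. (1984). Optimal bounds for the distributions of some test criteria for tests of dimensionality. \emph{Biometrika} 71, 561--567.

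Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{Proceedings of the 31st Conference on Learning Theory}.

Sims, C. A., Stock, J. H. and Watson, M. W. (1990). Inference in linear time series models with some unit roots. \emph{Econometrica} 58, 113--144.

So, B. S. and Shin, D. W. (1999). Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. \emph{Econometric Theory} 15, 165--176.

Thompson, S. B. (2004). Robust tests of the unit root hypothesis should not be ``modified''. \emph{Econometric Theory} 20, 360--381.

Toda, H. Y. and Yamamoto, T. (1995). Statistical inference in vector autoregressions with possibly integrated processes. \emph{Journal of Econometrics} 66, 225--250.

Zhou, B. (2023). Semiparametrically optimal cointegration test. arXiv:2305.08880.

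Zhou, B., van den Akker, R. and Werker, B. J. M. (2019). Semiparametrically point-optimal hybrid rank tests for unit roots. \emph{Annals of Statistics} 47, 2601--2638.

\endgroup
\end{document}
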